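# Beyond Additive Noise in the Discrete Domain: A Square-Root Law for Private Sampling from Any Codebook

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign, sparse and low-rank optimizers choose each update from a codebook $V\subset\mathbb R^N$. Two general methods make this choice private. Gaussian noise can cost a factor $\sqrt N$ under non-Euclidean clipping, and the exponential mechanism costs a factor $\ln|V|$. For the sign codebook, the exponential mechanism becomes Logistic noise and costs only $\sqrt{\ln|V|}$. We ask: *is this square root available for every codebook?*

We prove that it is, over sufficiently many training steps, for $\ell_p$ and Schatten-$p$ clipping with $2\le p\le\infty$. The endpoint $p=\infty$ loses a factor $O(\sqrt{\ln 2N})$. Our sampler penalizes the mean of its own output distribution and adds Gaussian noise whose scale grows only logarithmically with the number of steps. Its leading error is governed by the metric entropy of the codebook. We give lower bounds that match up to logarithms. We also exhibit a codebook on which every additive noise and every exponential mechanism with the linear score is polynomially worse.

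## 1. Introduction

Private training protects each record by randomizing the updates of the optimizer (Abadi et al., 2016). Many optimizers restrict those updates to a structured set, such as sign vectors, sparse patterns or low-rank matrices. Only the selected update is released, so a mechanism designed for the selection may be more accurate than one that protects the whole gradient.

Jang, Hwang and Yang (2024) pursued this idea for SIGNSGD. They applied the exponential mechanism to $\{-1,1\}^N$, identified it with Logistic noise before the sign, and proposed finding the right noise for other optimizers. Under $\ell_2$ clipping, their sampler needs a noise scale proportional to $\sqrt N$ for pure privacy. Under the moments accountant, the scale does not depend on $N$.

This saving comes from the independence of the sampled coordinates, which most codebooks lack. That leads to our question:

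*"What should replace the Logistic mechanism when the codebook is not a cube?"*

Our answer is the **mean-field sampler**. It chooses its output distribution by maximizing the expected score, plus an entropy term, minus a strongly convex function of the distribution's mean. The last term damps the collective responses that force the exponential mechanism to use a high temperature.

**Novelty.** The closest result is the regularized exponential mechanism of Gopi, Lee and Liu (2022) and Gopi et al. (2023). It regularizes the sampled point, relies on log-concavity, and pays $\sqrt N$. Regularizing the mean removes the need for log-concavity and replaces $N$ by the entropy of the codebook. Their guarantee is stronger in two respects: it covers nonlinear convex losses, and it needs no additional term for a single release. To our knowledge, square-root guarantees for discrete codebooks under non-Euclidean clipping were previously known only for special families.

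**Summary of our findings.**

- **A square-root law.** The leading error over $T$ steps is at most a norm-dependent constant times $\operatorname{diam}(V)\sqrt{\ln|V|}\,\sqrt{T\ln(1/\delta)}/\epsilon$ (Theorem 3.5).
- **Polynomial improvements.** Under $\ell_\infty$ clipping, every family of $m$-element subsets has leading coefficient $\tilde O(m^{3/2})$. The general methods above give $\tilde O(\min\{m^2,m\sqrt N\})$.
- **Optimality.** For every binary codebook under $\ell_\infty$ clipping, the leading term is optimal up to logarithms in a class containing all samplers with concentrated privacy (Theorem 3.7). For matchings and low-rank updates, it is optimal up to logarithms among all samplers the accountant can certify (Theorem 3.8).
- **Additive noise is insufficient.** On one codebook, no choice of noise distribution attains our bound (Theorem 3.9).

## 2. Backgrounds and Related Works

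### 2.1. Differential Privacy

Datasets are adjacent if they differ by adding or removing one record. An algorithm is $(\epsilon,\delta)$-DP if its output laws on adjacent datasets satisfy $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$. Throughout,

$$0<\epsilon\le1,\qquad \ell=\ln(1/\delta)\ge1,\qquad \eta_0=\frac{\epsilon}{\sqrt{T\ell}}.$$

The letters $c,C$ denote positive absolute constants. We write $\mathrm{Hel}(P,Q)^2=\sum_v(\sqrt{P(v)}-\sqrt{Q(v)})^2$. We use the standard inequalities $\mathrm{TV}\le\mathrm{Hel}$ and $\mathrm{Hel}^2\le\mathrm{KL}$.

### 2.2. Training with a Codebook

Fix a clipping norm $\|\cdot\|$ on $\mathbb R^N$, with dual norm $\|\cdot\|_*$. A *codebook* is a finite set $V\subset\mathbb R^N$ with $|V|\ge2$. Let $D$ be its diameter in $\|\cdot\|_*$, and put $h_V(g)=\max_{v\in V}\langle g,v\rangle$.

A *sampler* $\mathcal M$ maps $g\in\mathbb R^N$ to a random element of $V$, with law $P_g$. Its error is

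$$\mathrm{err}(\mathcal M)=\sup_g\big[h_V(g)-\mathbb E\langle g,\mathcal M(g)\rangle\big].$$

**Algorithm 1 (Private codebook descent).** For $t=0,\dots,T-1$:

1. Clip each record's gradient at $\theta_t$ to $\|\cdot\|\le1$, and let $g_t$ be the sum.
2. Set $\theta_{t+1}=\theta_t-\gamma\,\mathcal M(g_t)$.

**Definition 2.1 (Moments accountant).** Let

$$\alpha_{\mathcal M}(\lambda)=\sup_{\|g-g'\|\le1}\ \ln\sum_vP_g(v)^{\lambda+1}P_{g'}(v)^{-\lambda}.$$

We call $\mathcal M$ *certified* if $T\alpha_{\mathcal M}(\lambda)\le\lambda\epsilon-\ell$ for some $\lambda>0$.

By the composition and tail bounds of Abadi et al. (2016), any $T$ adaptive calls to a certified sampler, on inputs of sensitivity one, are jointly $(\epsilon,\delta)$-DP. This covers the whole trajectory of Algorithm 1.

**Definition 2.2 (Stability).** A sampler is *$\eta$-stable* if $\mathrm{KL}(P_g\|P_{g'})\le\eta^2k^2$ whenever $k$ is a positive integer and $\|g-g'\|\le k$.

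A sampler is $\rho$-zCDP if $\alpha_{\mathcal M}(\lambda)\le\rho\lambda(\lambda+1)$ for all $\lambda>0$. Such a sampler is $\sqrt\rho$-stable, by group privacy (Bun and Steinke, 2016).

### 2.3. Representative DP Mechanisms

An **additive-noise sampler** returns $\arg\max_{v\in V}\langle g+Y,v\rangle$. The law of $Y$ does not depend on $g$, and ties follow a fixed order.

For the Gaussian case, fix $\Sigma\succ0$ such that $u^\top\Sigma^{-1}u\le1$ whenever $\|u\|\le1$. Put

$$Z\sim N(0,\Sigma),\qquad \Gamma=\mathbb E\,h_V(Z).$$

The standard calibration gives error $O(\Gamma/\eta_0)$. Gaussian-width bounds for private optimization go back to Talwar, Thakurta and Zhang (2014), and Nikolov and Tang (2024) study the choice of $\Sigma$. Recent private versions of Muon also add Gaussian noise before the nonlinear step (Kim and Fan, 2026; Gaponov et al., 2026). Jin and Dai (2025) study how the sign amplifies the privacy of additive noise.

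An **exponential sampler** has $P_g(v)\propto\mu(v)e^{\langle g,v\rangle/\tau}$ for fixed weights $\mu$ and a temperature $\tau>0$ (McSherry and Talwar, 2007). With uniform weights it achieves error $O(D\ln|V|/\eta_0)$. For unstructured scores, the logarithm of the number of candidates is unavoidable (Steinke and Ullman, 2017).

Tailored mechanisms exist for top-$m$ selection, spanning trees (Hladík and Tětek, 2025) and singular subspaces (Hardt and Price, 2014). They use the structure of the particular problem. Sealfon (2016) introduced graph optimization with private edge weights.

## 3. Main Results

### 3.1. Motivation: Regularizing the Mean

An exponential sampler has one temperature for two jobs. A near-tie between distant codewords requires a high temperature for privacy. A large number of inferior codewords requires a low temperature for accuracy. We assign the first job to a penalty on the mean.

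Let a finite set $W$ be partitioned into at most $Q$ cells $W_i$. Let $\psi:\operatorname{conv}W\to[0,B]$ be lower semicontinuous and 1-strongly convex in $\|\cdot\|_*$. For a distribution $\nu$ on $W$, write $x_\nu$ for its mean and $p_\nu(i)=\nu(W_i)$. With $H$ denoting Shannon entropy and $\kappa,\tau>0$, consider

$$\max_\nu\ J_g(\nu),\qquad J_g(\nu)=\langle g,x_\nu\rangle-\kappa\,\psi(x_\nu)+\tau H(p_\nu).\tag{1}$$

**Lemma 3.1 (Mean-field step).** *All maximizers of (1) have the same cell distribution $p_g$. It satisfies*

$$\mathrm{KL}(p_g\|p_{g'})\le\frac{\|g-g'\|^2}{4\kappa\tau},\qquad h_W(g)-\sum_ip_g(i)\,h_{W_i}(g)\le\kappa B+\tau\ln Q.$$

Stability depends on the product $\kappa\tau$, while the error is a sum. Balancing the two terms gives the square root. Related objectives appear in regularized maximum-entropy estimation (Dudík et al., 2007). Deriving stability from strong convexity is classical (Bousquet and Elisseeff, 2002).

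*Remark 3.2.* For singleton cells and differentiable $\psi$, the maximizer satisfies
$$\nu(v)\propto\exp\big(\langle g-\kappa\nabla\psi(x_\nu),v\rangle/\tau\big).$$
On the cube with $\psi(x)=\|x\|_2^2/2$, this is the Logistic sign mechanism applied to the corrected gradient $g-\kappa x_\nu$.

### 3.2. Transform Stability to Differential Privacy

A KL bound does not control rare outputs, so Lemma 3.1 alone does not give privacy. We control them by adding Gaussian noise to the input. The noise only has to be large enough for roughly one release.

**Lemma 3.3 (Stability suffices).** *Let $0<\eta\le1/2$ and $\lambda>0$. Suppose the output laws of $\mathcal M_0$ are within Hellinger distance $\eta$ whenever $\|g-g'\|\le1$. Define*

$$\mathcal M(g)=\mathcal M_0(g+\sigma Z),\qquad \sigma=3(\lambda+1)\sqrt{\ln(1/\eta)}.$$

*Then $\alpha_{\mathcal M}(\lambda)\le4(\lambda+1)^2\eta^2$ and $\mathrm{err}(\mathcal M)\le\mathrm{err}(\mathcal M_0)+\sigma\Gamma$.*

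**Lemma 3.4 (Converse).** *If $T\ge\ell$, every certified sampler satisfies $\mathrm{Hel}(P_g,P_{g'})\le\eta_0$ whenever $\|g-g'\|\le1$.*

### 3.3. Proposed Method: The Mean-Field Sampler

Fix a continuous function $\psi$ on the unit ball of $\|\cdot\|_*$ that is 1-strongly convex in that norm and takes values in $[0,\Theta]$. Every norm on $\mathbb R^N$ admits one.

For $1<q\le2$, the function $\|x\|_q^2/(2(q-1))$ is 1-strongly convex in $\|\cdot\|_q$, for both vector and Schatten norms (Ball, Carlen and Lieb, 1994). We may therefore take:

- $\Theta=(p-1)/2$ for $\ell_p$ or Schatten-$p$ clipping, $2\le p<\infty$;
- $\Theta=O(\ln2N)$ for $\ell_\infty$ or spectral clipping, by comparison with $p=\max\{2,\ln N\}$.

Let $\mathcal N(r)$ be the least number of closed $\|\cdot\|_*$-balls of radius $r$ that cover $V$. Put $r_j=2^{-j}D$, $L_j=\ln\mathcal N(r_j)$ and $b_j=(r_j^2L_j)^{1/3}$. Define

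$$\mathcal D=\Big(\sum_{j\ge1}b_j\Big)^{3/2},\qquad \mathcal S=\sup_{r>0}\ r\sqrt{\ln\mathcal N(r)}.$$

These quantities satisfy (Appendix C)

$$\mathcal D\le3D\sqrt{\ln|V|},\qquad \mathcal D\le C\ln^{3/2}(2N)\,\mathcal S.\tag{2}$$

We apply Lemma 3.1 at successive scales, in the manner of Dudley's chaining (1967).

**Algorithm 2 (Mean-field sampler).** Set $\eta=\eta_0/6$, $\lambda=2\ell/\epsilon$ and $\eta_j^2=\eta^2b_j/\sum_{i\ge1}b_i$. Take $\sigma$ from Lemma 3.3. For each $j\ge1$, fix an ordered cover of $V$ by $\mathcal N(r_j)$ balls of radius $r_j$.

1. Replace $g$ by $g+\sigma Z$. Set $W=V$, and let $a$ be a fixed point of $V$.
2. For $j=1,2,\dots$, while $|W|>1$:
   - Partition $W$ by assigning each point to the first ball of the $j$th cover that contains it.
   - If $L_j=0$, select the only cell. Otherwise draw a cell from $p_g$, using the regularizer $r_{j-1}^2\psi((x-a)/r_{j-1})$ and
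     $$\kappa_j=\frac{\sqrt{L_j/\Theta}}{2\eta_jr_{j-1}},\qquad \tau_j=\frac{r_{j-1}\sqrt{\Theta/L_j}}{2\eta_j}.$$
   - Replace $W$ by the selected cell, and $a$ by the center of its ball.
3. Return the remaining point.

### 3.4. Theoretic Analysis

**Privacy and accuracy.**

**Theorem 3.5 (Square-root law).** *For every codebook and clipping norm, Algorithm 2 is certified and $(\eta_0/6)$-stable. Its error satisfies*

$$\mathrm{err}(\mathcal M)\le 12\sqrt\Theta\,\mathcal D\,\frac{\sqrt{T\ell}}{\epsilon}\;+\;\frac{9\,\Gamma\ell}{\epsilon}\sqrt{\ln\frac{6\sqrt{T\ell}}{\epsilon}}.\tag{3}$$

By (2), the first term is $O(D\sqrt{\Theta\ln|V|}/\eta_0)$. The Gaussian cost $\Gamma$ is no longer multiplied by $\sqrt T$.

**Convergence.** The sampling error controls stationarity in the optimizer's own geometry. For the cube, $h_V$ is the $\ell_1$ norm.

**Corollary 3.6.** *Let $\mathcal L\ge\mathcal L^*$ be the average of $n$ losses whose gradients satisfy $\|\cdot\|\le1$. Suppose that*
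$$\mathcal L(\theta-\gamma v)\le\mathcal L(\theta)-\gamma\langle\nabla\mathcal L(\theta),v\rangle+\beta\gamma^2/2$$
*for all $\theta$ and all $v\in V$. Then Algorithm 1 satisfies*

$$\frac1T\sum_{t<T}\mathbb E\,h_V(\nabla\mathcal L(\theta_t))\le\frac{\mathcal L(\theta_0)-\mathcal L^*}{\gamma T}+\frac{\beta\gamma}2+\frac{\mathrm{err}(\mathcal M)}n.$$

**Optimality.** The first lower bound applies separately to each binary codebook.

**Theorem 3.7.** *Let $V\subset\{0,1\}^N$, use $\ell_\infty$ clipping, and let $0<\eta\le1/4$. Then*

$$\frac{\mathcal S}{48\eta}\ \le\ \inf_{\eta\text{-stable }\mathcal M}\mathrm{err}(\mathcal M)\ \le\ C\ln^2(2N)\,\frac{\mathcal S}{\eta}.$$

Certifying a sampler through a $\rho$-zCDP bound requires $\rho\le\eta_0^2/4$. Hence, for $\eta_0\le1/2$, no sampler certified in that way improves the first term of (3) by more than $O(\ln^22N)$ on any binary codebook.

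For two natural codebooks we can drop the stability assumption. Let $\Pi_m$ be the set of $m\times m$ permutation matrices, which encode perfect matchings.

For $1\le r\le d$, let $\mathcal P$ be a maximal $1/4$-separated set, in spectral norm, of $d\times r$ matrices with orthonormal columns. Put $R_{d,r}=\{PQ^\top:P,Q\in\mathcal P\}$. A volume bound gives $|R_{d,r}|\le9^{2dr}$.

**Theorem 3.8.** *Let $m\ge4$ and $d\ge2$ be powers of two, and let $T\ge\ell$.*

1. *For $\Pi_m$ with $\ell_\infty$ clipping and $\eta_0\le1/8$, every certified sampler has error at least $cm^{3/2}/\eta_0$.*
2. *For $R_{d,r}$ with spectral clipping and $\eta_0\le\frac1{16}\sqrt{r/d}$, every certified sampler has error at least $cr^{3/2}\sqrt d/\eta_0$.*
3. *Suppose $T$ is a power of two, $\epsilon\le1/16$ and $\delta\le\epsilon^2/2$. Consider any randomized map $(g_1,\dots,g_T)\mapsto\Pi_m^T$ that is $(\epsilon,\delta)$-DP for inputs at $\ell_\infty$ distance at most one. Its worst-case average error is at least $cm^{3/2}\sqrt T/\epsilon$.*

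**Separation.** The improvement cannot be recovered by choosing a better noise or by analyzing the earlier samplers more tightly.

**Theorem 3.9.** *For every power of two $m\ge4$, there is a codebook in dimension $2m^2+1$ with the following properties under $\ell_\infty$ clipping.*

- *We may take $\sqrt\Theta\,\mathcal D=O(m^{3/2}\ln m)$ and $\Gamma=O(m^2\sqrt{\ln m})$ in (3).*
- *If $T\ge\ell$ and $\eta_0\le1/8$, every certified additive-noise sampler and every certified exponential sampler has error at least $cm^2/\eta_0$.*

## 4. Examples

Table 1 compares the coefficients of $\sqrt{T\ell}/\epsilon$ in the available guarantees. The Gaussian column uses $\Sigma=NI$ in the first row and $\Sigma=dI$ in the second. The last column gives the number of steps after which our entry accounts for all of (3).

*Table 1. Error guarantees, omitting logarithmic factors.*

| Codebook | Clipping | Gaussian, or Gopi et al. | Exponential | Mean-field | Steps needed |
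|---|---|---|---|---|---|
| Any family of $m$-subsets of $N$ items | $\ell_\infty$ | $m\sqrt N$ | $m^2$ | $m^{3/2}$ | $N/m$ |
| Rank-$r$ updates $R_{d,r}$ | spectral | $rd$ | $r^2d$ | $r^{3/2}\sqrt d$ | $d/r$ |

The first row includes arbitrary sparsity patterns, matchings and tours. For perfect matchings, $N=m^2$. Up to logarithms, we can therefore answer $m$ adaptive matching queries with the error that the earlier general methods guarantee for one. Theorem 3.8 shows that neither mean-field entry can be improved by a polynomial factor.

## 5. Discussion

**Mean-field vs. Gaussian.** Under $\ell_2$ clipping, $\mathcal S$ is Sudakov's lower estimate for the Gaussian width, so our bound offers no gain there. Theorem 3.5 extends this entropy formula to the other norms of Section 3.3. Theorem 3.9 shows that for $\ell_\infty$ clipping, the extension cannot come from a distribution of additive noise.

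**Limitations.** The second term of (3) prevents an improvement for a single release. We do not prove that Algorithm 2 is computationally efficient. The lower bound of Theorem 3.7 assumes stability at all distances, which is stronger than certification alone. All lower bounds allow gradient sums of arbitrary size.

## 6. Conclusion

Over a long run, the square-root saving of the Logistic sign mechanism does not require independent coordinates. A strongly convex penalty on the sampler's mean provides it for every codebook, and a small amount of Gaussian noise converts the resulting stability into differential privacy.

**Future works.** The main remaining question is whether the second term of (3) can be removed.

## A. Proof of Lemma 3.1

The objective is upper semicontinuous on a compact simplex, so it has a maximizer $\nu$. Let $\nu'$ be any other distribution. Write $x,p$ and $x',p'$ for their means and cell laws.

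For $0<t<1$, put $\nu_t=(1-t)\nu+t\nu'$, with cell law $p_t$. Entropy satisfies the identity

$$H(p_t)=(1-t)H(p)+tH(p')+(1-t)\mathrm{KL}(p\|p_t)+t\,\mathrm{KL}(p'\|p_t).$$

Combining it with the strong convexity of $\psi$ gives

$$0\ge\frac{J_g(\nu_t)-J_g(\nu)}t\ge J_g(\nu')-J_g(\nu)+\frac{\kappa(1-t)}2\|x'-x\|_*^2+\tau\,\mathrm{KL}(p'\|p_t).$$

Let $t\downarrow0$. By lower semicontinuity of KL,

$$J_g(\nu)-J_g(\nu')\ge\frac\kappa2\|x'-x\|_*^2+\tau\,\mathrm{KL}(p'\|p).\tag{4}$$

In particular, all maximizers have the same cell law.

Now let $\nu'$ maximize $J_{g'}$. Add (4) to its counterpart for $g'$:

$$\kappa\|x'-x\|_*^2+\tau\big[\mathrm{KL}(p'\|p)+\mathrm{KL}(p\|p')\big]\le\langle g'-g,x'-x\rangle\le\kappa\|x'-x\|_*^2+\frac{\|g'-g\|^2}{4\kappa}.$$

This proves the first bound. It also shows that $p_g$ is continuous in $g$.

For the second bound, compare $\nu$ with the point mass at a maximizer of $\langle g,\cdot\rangle$:

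$$h_W(g)-\kappa B\le J_g(\nu)\le\langle g,x\rangle+\tau\ln Q\le\sum_ip(i)\,h_{W_i}(g)+\tau\ln Q.\qquad\square$$

## B. Proofs of Lemmas 3.3 and 3.4

### B.1. Proof of Lemma 3.3

Fix inputs at distance at most one. Let $P,Q$ be the corresponding output laws of $\mathcal M$, and put $R=P/Q$. Joint convexity of $\mathrm{Hel}^2$, and data processing applied to the Gaussian mechanism, give

$$\mathbb E_Q(\sqrt R-1)^2\le\eta^2,\qquad \mathbb E_QR=1,\qquad \mathbb E_QR^a\le e^{a^2/(2\sigma^2)}\quad(a\ge1).$$

Put $k=\lambda+1$ and $F(x)=x^{2k}-1-k(x^2-1)$. Then $\mathbb E_QR^k=1+\mathbb E_QF(\sqrt R)$.

*The event $R^\lambda\le2$.* We have $F(1)=F'(1)=0$. Wherever $x^{2\lambda}\le2$,
$$F''(x)=2k(2k-1)x^{2\lambda}-2k\le8k^2-6k.$$
By Taylor's theorem, this event contributes at most $(4k^2-3k)\eta^2$.

*The event $R^\lambda>2$.* Put $y=\ln(1/\eta)$ and $j=6y-1\ge0$. On this event,
$$F(\sqrt R)\le R^k\le2^{-j}R^{k(j+1)}.$$
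Since $\sigma^2=9k^2y$, its contribution is at most

$$2^{-j}\exp\frac{k^2(j+1)^2}{2\sigma^2}=2e^{(2-6\ln2)y}\le2\eta^2.$$

Adding the contributions gives $\mathbb E_QR^k\le1+4k^2\eta^2$, which proves the moment bound.

For the error, let $\tilde g=g+\sigma Z$ and let $v$ be the output. Then

$$h_V(g)-\langle g,v\rangle=[h_V(g)-h_V(\tilde g)]+[h_V(\tilde g)-\langle\tilde g,v\rangle]+\sigma\langle Z,v\rangle.$$

The first term has nonpositive expectation by Jensen's inequality. The other two have expectations at most $\mathrm{err}(\mathcal M_0)$ and $\sigma\Gamma$. $\square$

### B.2. Proof of Lemma 3.4

If $\mathcal M$ is certified at $\lambda$, then $\lambda\ge\ell/\epsilon$ and $\alpha_{\mathcal M}(\lambda)/\lambda\le\epsilon/T$. Rényi divergence is nondecreasing in its order. Hence $\lambda_0=\ell/\epsilon$ satisfies $\alpha_{\mathcal M}(\lambda_0)\le\ell/T\le1$.

Let $P,Q$ be output laws at inputs within distance one. They have the same support. Put $x=\frac12\ln(P/Q)$ and $b=2\lambda_0+1$. Adding the moment bounds in the two directions gives

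$$2(e^{\ell/T}-1)\ge\sum_v2\sqrt{PQ}\,(\cosh bx-\cosh x).$$

Comparing power series shows that $\cosh bx-\cosh x\ge(b^2-1)(\cosh x-1)$. The right side is therefore at least $(b^2-1)\mathrm{Hel}^2\ge4\lambda_0^2\mathrm{Hel}^2$.

Finally, $e^{\ell/T}-1\le2\ell/T$, so $\mathrm{Hel}^2\le\epsilon^2/(T\ell)$. $\square$

## C. Proofs of Theorem 3.5 and Corollary 3.6

**Theorem 3.5.** Let $\mathcal M_0$ be Algorithm 2 without its Gaussian noise. It terminates because $2r_j$ is eventually smaller than every distance between distinct codewords.

At stage $j$, the set $W$ lies in the ball of radius $r_{j-1}$ about $a$. The rescaled regularizer is 1-strongly convex there, with values in $[0,r_{j-1}^2\Theta]$. The set, its partition and the regularizer depend only on the earlier selected cells.

Since $4\kappa_j\tau_j=\eta_j^{-2}$, Lemma 3.1 bounds the conditional KL divergence at stage $j$ by $\eta_j^2\|g-g'\|^2$. The chain rule and data processing give

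$$\mathrm{KL}\big(\mathcal M_0(g)\,\|\,\mathcal M_0(g')\big)\le\eta^2\|g-g'\|^2.\tag{5}$$

The same lemma bounds the expected decrease of $h_W(g)$ at stage $j$ by
$$\kappa_jr_{j-1}^2\Theta+\tau_jL_j=2\sqrt\Theta\,b_j^{3/2}/\eta_j.$$
Stages with $L_j=0$ cost nothing. Summing gives

$$\mathrm{err}(\mathcal M_0)\le\frac{2\sqrt\Theta}{\eta}\Big(\sum_jb_j\Big)^{3/2}=\frac{2\sqrt\Theta\,\mathcal D}\eta.\tag{6}$$

Both (5) and (6) hold for any choice of $\eta>0$. Adding Gaussian noise preserves (5), by joint convexity of KL.

Now take $\eta=\eta_0/6$ and $\lambda=2\ell/\epsilon$, so that $\lambda+1\le3\ell/\epsilon$. Lemma 3.3 gives

$$T\alpha_{\mathcal M}(\lambda)\le4T\cdot\frac{9\ell^2}{\epsilon^2}\cdot\frac{\epsilon^2}{36T\ell}=\ell=\lambda\epsilon-\ell.$$

Thus $\mathcal M$ is certified. The error bound of Lemma 3.3 and (6) give (3). $\square$

**The inequalities (2).** The first follows from $L_j\le\ln|V|$ and $(\sum_{j\ge1}2^{-2j/3})^{3/2}<3$.

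For the second, every $b_j$ is at most $\mathcal S^{2/3}$. A volume bound gives $L_j\le N\ln(1+2^{j+1})\le N(j+2)$. Consequently, the terms with $j>\log_2N$ sum to $O(D^{2/3})$. Since $\mathcal N(D/4)\ge2$, we have $D\le5\mathcal S$. Hence $\sum_jb_j=O(\ln(2N)\,\mathcal S^{2/3})$. $\square$

**Corollary 3.6.** Clipping is inactive, so $g_t=n\nabla\mathcal L(\theta_t)$. Conditional on $\theta_t$,
$$\mathbb E\langle\nabla\mathcal L(\theta_t),\mathcal M(g_t)\rangle\ge h_V(\nabla\mathcal L(\theta_t))-\mathrm{err}(\mathcal M)/n.$$
Insert this in the smoothness inequality and sum over $t$. $\square$

## D. Proof of Theorem 3.7

The upper bound follows from (2), (5), (6) and $\Theta=O(\ln2N)$.

The lower bound is a packing argument of the kind used by Bun and Steinke (2016). Fix $r$ with $\mathcal N(r)\ge2$. Choose a maximal subset of $V$ whose pairwise $\ell_1$ distances exceed $r$. Its size $Q$ is at least $\mathcal N(r)$.

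The closed balls of radius $r/2$ about its points are disjoint. So one of them, say $B$ with center $v$, has $P_0(B)\le1/Q$.

Set $t=\lfloor\sqrt{\ln Q}/(3\eta)\rfloor$. Since $\eta\le1/4$, we have $t\ge\sqrt{\ln Q}/(6\eta)$. Take $g=t(2v-\mathbf 1)$. Every $v'\in V$ has
$$h_V(g)-\langle g,v'\rangle=t\|v-v'\|_1.$$
Stability gives $\mathrm{KL}(P_g\|P_0)\le(\ln Q)/9$.

If $P_g(B)\ge3/4$, data processing would give

$$\mathrm{KL}(P_g\|P_0)\ge\tfrac34\ln Q+\tfrac14\ln\tfrac Q{Q-1}-H(\tfrac34,\tfrac14)\ge\tfrac18\ln Q.$$

The last inequality is checked directly for $Q=2$. For $Q\ge3$ it follows from $H(\frac34,\frac14)<0.57$.

This is a contradiction, so $P_g(B)<3/4$. The error is therefore at least $tr/8\ge r\sqrt{\ln\mathcal N(r)}/(48\eta)$. Take the supremum over $r$. $\square$

## E. Proof of Theorem 3.8

### E.1. Two Lemmas

A *face* of $V$ is the set $F$ of maximizers of some linear functional $\langle g_0,\cdot\rangle$.

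**Lemma E.1.** *A sampler of finite error induces a sampler on each face, with no larger error. Every bound on $\mathrm{Hel}(P_g,P_{g+u})$ that holds for all $g$ is preserved. An exponential sampler induces one with the same temperature. An additive-noise sampler induces one with the same noise.*

*Proof.* Take a pointwise cluster point of the maps $g\mapsto P_{tg_0+g}$ as $t\to\infty$. One exists by Tychonoff's theorem, and Hellinger bounds pass to it.

At input $tg_0+g$, the loss from choosing $v\notin F$ tends to infinity, so its probability tends to zero. The loss from choosing $v\in F$ is at least $h_F(g)-\langle g,v\rangle$. All losses are nonnegative, so the error bound also passes to the limit. For the two special classes, the limit is immediate from their definitions. $\square$

The next lemma is a version of the fingerprinting argument (Bun et al., 2014; Dwork et al., 2015).

**Lemma E.2.** *Let $u_1,\dots,u_k$ satisfy $\mathrm{Hel}(P_g,P_{g+u_j})\le\eta$ for all $g$ and $j$. Suppose $A,B>0$ satisfy*

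$$\mathbb E\,h_V\Big(\sum_js_ju_j\Big)\ge A,\qquad \max_{v\in V}\sum_j\langle u_j,v\rangle^2\le B^2,$$

*where the $s_j$ are independent uniform signs. Put $\xi=A/(B\sqrt k)$. If $0<\eta\le\xi/4$, then $\mathrm{err}(\mathcal M)\ge A\xi/(34\eta)$.*

*Proof.* Take independent uniform signs $s_{ij}$ for $i\le n$ and $j\le k$. Put $z_j=\frac12\sum_is_{ij}$ and $g=\sum_jz_ju_j$.

The second and fourth moments, with Hölder's inequality, give $\mathbb E|z_j|\ge\sqrt{n/12}$. Each $z_j$ is distributed as $|z_j|$ times an independent sign. Applying Jensen's inequality to the magnitudes gives $\mathbb E\,h_V(g)\ge A\sqrt{n/12}$.

Let $y_j=\langle u_j,\mathcal M(g)\rangle$. Condition on all signs except $s_{ij}$. The two possible inputs differ by $u_j$, so Cauchy–Schwarz gives
$$|\mathbb E_+y_j-\mathbb E_-y_j|\le\eta\sqrt{2(\mathbb E_+y_j^2+\mathbb E_-y_j^2)}.$$
Averaging yields $\mathbb E[s_{ij}y_j]\le\eta\sqrt{\mathbb Ey_j^2}$. Summing over $i$ and $j$ gives $\mathbb E\langle g,\mathcal M(g)\rangle\le n\eta B\sqrt k/2$. Therefore

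$$\mathrm{err}(\mathcal M)\ge A\sqrt{n/12}-\frac{n\eta A}{2\xi}.$$

Choose $n=\lfloor\xi^2/(12\eta^2)\rfloor\ge\xi^2/(24\eta^2)$. The second term is at most half the first, and $2\sqrt{288}<34$. $\square$

### E.2. The Three Bounds

In parts 1 and 2, Lemma 3.4 supplies the Hellinger bound $\eta_0$.

**Part 1.** Put $k=m/2$. The block-diagonal permutation matrices with $k$ blocks of size two form a face $F$. Its elements are $x_0+\sum_it_iE_i$ with $t\in\{-1,1\}^k$. Here $E_i$ equals
$$\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$$
on block $i$ and is zero elsewhere. The $E_i$ are orthonormal and orthogonal to $x_0$.

Let $\mathsf H$ be a $k\times k$ Hadamard matrix, and put $u_j=2\sum_i\mathsf H_{ji}E_i$. Then $\|u_j\|_\infty=1$. On $F$ we have $\sum_j\langle u_j,v\rangle^2=4k^2$, and

$$\mathbb E\,h_F\Big(\sum_js_ju_j\Big)=2k\,\mathbb E\Big|\sum_js_j\Big|\ge2k\sqrt{k/3}.$$

Lemmas E.1 and E.2, with $\xi=1/\sqrt3$, give error at least $k^{3/2}/(51\eta_0)$.

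**Part 2.** Let $\|g\|_{(r)}$ be the sum of the $r$ largest singular values of $g$. It equals $\langle g,P_*Q_*^\top\rangle$ for some $P_*,Q_*$ with orthonormal columns. Choose $P,Q\in\mathcal P$ within spectral distance $1/4$ of them. Then
$$P_*Q_*^\top-PQ^\top=(P_*-P)Q_*^\top+P(Q_*-Q)^\top.$$
Each summand has rank at most $r$ and spectral norm at most $1/4$. Hence

$$h_V(g)\ge\tfrac12\|g\|_{(r)}\ge\tfrac r{2d}\|g\|_{\mathrm{nuc}}.$$

Take $u_1,\dots,u_{d^2}$ to be the tensor products of $I,X,Y,XY$, where $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $Y=\operatorname{diag}(1,-1)$. Each $u_j$ is an orthogonal matrix, and together they form an orthogonal basis of $\mathbb R^{d\times d}$. Thus $\sum_j\langle u_j,v\rangle^2=dr$ for $v\in V$.

For $G=\sum_js_ju_j$ we have $\operatorname{tr}G^\top G=d^3$. The expansion of $\mathbb E\operatorname{tr}(G^\top G)^2$ has at most $3d^4$ nonzero terms, each at most $d$. Hölder's inequality then gives $\mathbb E\|G\|_{\mathrm{nuc}}\ge d^2/\sqrt3$.

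Apply Lemma E.2 with $A=rd/4$, $B=\sqrt{dr}$ and $\xi=\frac14\sqrt{r/d}$.

**Part 3.** For numbers $p\ge q\ge0$,
$$(\sqrt p-\sqrt q)^2\le2(p-e^\epsilon q)_++2(e^{\epsilon/2}-1)^2q.$$
Summing this and its symmetric version shows that an $(\epsilon,\delta)$-DP pair of laws has $\mathrm{Hel}^2\le4\delta+\epsilon^2\le(2\epsilon)^2$.

Treat the joint map as one sampler on $\Pi_m^T$. Repeat part 1 on the face $F^T$, using a Hadamard matrix of order $kT$. The total error is at least $(kT)^{3/2}/(102\epsilon)$. Divide by $T$. $\square$

## F. Proof of Theorem 3.9

Let $n=m^2$, and let $a_1,\dots,a_n\in\{-1,1\}^n$ be the rows of a Hadamard matrix. Define

$$U=\{(\pm me_i,0):i\le n\}\cup\{(\pm ma_i/n,1):i\le n\},\qquad V=\Pi_m\times U.$$

Every codeword has $\ell_1$ norm at most $2m+1$, and $\ln|V|=O(m\ln m)$. The bound on $\sqrt\Theta\,\mathcal D$ follows from (2). With $\Sigma=NI$, we get $\Gamma\le(2m+1)\mathbb E\|Z\|_\infty=O(m^2\sqrt{\ln m})$.

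Consider a certified sampler of finite error $\mathcal E$. By Lemma 3.4, inputs within distance one give laws within total variation $\eta_0$. Lemma E.1 lets us restrict to any face of either factor.

**Exponential samplers.** Every codeword is a vertex of $\operatorname{conv}V$, so finite error forces all weights $\mu(v)$ to be positive.

The identity $I$ and the cyclic shift $S$ form a face of $\Pi_m$. On this face, adding $I-S$ to the input changes the log-odds by $2m/\tau$. Choose the input so that the log-odds move from $-m/\tau$ to $m/\tau$. The resulting total variation distance is $\tanh(m/(2\tau))$. Since it is at most $\eta_0\le1/8$,

$$\tau\ge\frac m{4\eta_0}.$$

Next restrict to the cube face $F$ of Appendix E, and take $u_j=\tau E_j/8$. Shifting the input by $u_j$ multiplies each probability by a factor in $[e^{-1/4},e^{1/4}]$. The Hellinger distance is therefore at most $1/4$.

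Apply Lemma E.2 with $A=k\tau/8$, $B=\sqrt k\,\tau/8$, $\xi=1$ and $\eta=1/4$. It gives $\mathcal E\ge k\tau/68\ge cm^2/\eta_0$.

**Additive-noise samplers.** Let $Y\in\mathbb R^n$ be the noise on the first $n$ coordinates of $U$. We make no assumption on its law.

*Accuracy forces $Y$ to be small.* Restrict to the face $\{(\pm me_i,0)\}$ and consider the inputs $\pm te_1$. If one realization of $Y$ gives the correct output on both, then

$$t+Y_1\ge\|Y+te_1\|_\infty,\qquad t-Y_1\ge\|Y-te_1\|_\infty.$$

Adding these gives $\|Y\|_\infty\le t$. Each incorrect output loses at least $mt$, so $mt\Pr(\|Y\|_\infty>t)\le2\mathcal E$. For any $t>8\mathcal E/m$, the event $\mathcal G=\{\|Y\|_\infty\le t\}$ thus has probability at least $3/4$.

*Privacy forces $Y$ to be large.* For $j\le n/2$, the points $(ma_{2j-1}/n,1)$ and $(ma_{2j}/n,1)$ form a face. Put
$$X_j=\langle Y,a_{2j-1}-a_{2j}\rangle/n.$$
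On input $xa_{2j-1}$, the first point wins if $x+X_j>0$ and loses if $x+X_j<0$. Each unit change in $x$ changes its probability by at most $\eta_0$. Hence $\Pr(|X_j|<q)\le2q\eta_0$ for every positive integer $q$.

Take $q=\lfloor1/(8\eta_0)\rfloor\ge1/(16\eta_0)$. Then $\Pr(\mathcal G\cap\{|X_j|\ge q\})\ge1/2$ for every $j$.

On $\mathcal G$, Parseval's identity gives $\sum_jX_j^2\le2\|Y\|_2^2/n\le2t^2$. Therefore

$$2t^2\ge\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_jX_j^2\Big]\ge\frac{nq^2}4.$$

Letting $t\downarrow8\mathcal E/m$ and using $n=m^2$ gives $\mathcal E\ge cm^2/\eta_0$. $\square$
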